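# Local Likelihood for Matched Sets: How Many Controls Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ cases are each matched with $m$ controls, and that the log relative risk $s(x)$ of an exposure is estimated by local partial likelihood in windows of width $h$. The fit compares a case only with controls whose exposures lie within $h$ of its own. We study the effect of this on the estimation of $s(b)-s(a)$, for uniformly distributed controls, when $h\to0$ and $nh^3\to\infty$.

For *every* estimate that uses only the cases and these nearby controls, we prove an asymptotic minimax bound with variance
$$\frac{(b-a)\,m^2}{n\,(e^{\lambda}-1-\lambda-\lambda^2/2)},\qquad \lambda=mh .$$
The bound is taken near $s=0$, over designs in which a vanishing fraction of the sets are smaller and more tightly matched. It requires $\lambda\le(1-\eta)\log(1/h)$ for some $\eta>0$, or only $e^\lambda=o(n)$ if the number of controls is Poisson. Apart from smoothing errors, explicit estimates that keep two controls per case attain it within a factor of two, and exactly when $\lambda\to0$.

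The local linear partial likelihood estimate has variance of order $1/(nh)+1/(nmh^3)$. In general it converges no faster than $n^{-2/7}$ for fixed $m$, and it needs on the order of $n^{2/5}$ controls per case to reach the rate $n^{-2/5}$. When $h\asymp n^{-1/5}$, the threshold for the best local estimate is $(1+o(1))h^{-1}\log(1/h)$ controls.

# Chapter 1. Introduction

Consider a study of lung cancer in which each case is matched with five controls, and we want a smooth curve relating risk to dust exposure. Tibshirani (1984, Section 3.4.5) analyzed such a study by local likelihood. He fitted a slope in each window of exposures by maximizing the matched-set partial likelihood, and then integrated the slopes.

He noted that a set contributes to a window only when the window holds both the case and one of its controls. If a window covers 30% of the controls' exposure distribution, a case inside it is used with probability .83. If it covers 5%, the probability is .23. As the windows shrink, nearly all of the data are discarded.

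In this paper we ask how much accuracy is lost, and how much of the loss can be avoided. There are three results.

1. Integration accumulates error along the exposure axis. Theorem 1 gives a lower bound on this error for all local estimates, whatever their kernel, their degree, or their rule for combining windows. It is a minimax bound over designs close to the uniform one.
2. A simple ratio estimate, based on the nearest control on each side of the case, has accumulated variance within a factor of two of the bound (Theorem 2).
3. At $s=0$, the local partial likelihood has $8/5$ times the bounding variance when $\lambda=mh\to0$. When $\lambda$ is large, its accumulated variance exceeds the bound by an exponentially large factor (Theorem 3).

Table 1.1 shows the comparison, under assumptions (A1)–(A3) of Chapter 2.

**Table 1.1.** Accumulated variance at $s=0$, in units of $(b-a)/(nh^2)$. The ordinary smoothing variance, of order $1/(nh)$, is not included.

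| | $\lambda\to0$ | $\lambda\to\infty$ |
|---|---|---|
| Lower bound | $6/\lambda$ | $\lambda^2e^{-\lambda}$ |
| Estimates of Chapter 4 | $6/\lambda$ | $2\lambda^2e^{-\lambda}$ |
| Local partial likelihood | $48/(5\lambda)$ | $12/(5\lambda)$ |

The parametric situation is quite different. There, under the null hypothesis, $m$ controls give efficiency $m/(m+1)$, so five are nearly as good as infinitely many (Ury (1975), Goldstein and Langholz (1992)).

The theory of local partial likelihood has been developed for full cohorts. Following Tibshirani and Hastie (1987), Fan, Gijbels and King (1997) proved asymptotic normality of the local slopes, and Honda (2004) studied their integral. Chen and Zhou (2007) and Chen, Guo, Sun and Wang (2010) gave estimates that avoid the integration. We know of no corresponding limit theory or lower bound for matched sets.

Two related effects are known. A variance term of order $h^{-3}$ caused by close pairs appears in the study of average derivatives by Cattaneo, Crump and Jansson (2014). For paired comparisons on a graph, the best accuracy is governed by electrical resistance (Hendrickx, Olshevsky and Saligrama (2020)), which suggests the order $1/(nh^3)$ when $m=1$. Neither accounts for the exponential in our bound, which comes from the dependence among comparisons within a set.

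Chapter 2 describes the model. Chapters 3, 4 and 5 prove the three theorems, and Chapter 6 works out the number of controls required.

# Chapter 2. Matched Sets and Local Estimates

## 2.1. The Model.

A matched set consists of a finite set of exposures $Z\subset[0,1]$ and the exposure $X\in Z$ of its case. The model of Prentice and Breslow (1978) is
$$\Pr(X=x\mid Z)=e^{s(x)}\Big/\sum_{z\in Z}e^{s(z)},\qquad x\in Z. \tag{2.1}$$
We observe $n$ independent, identically distributed sets. We fix $0<a<b<1$, put $L=b-a$, and estimate $\Delta=s(b)-s(a)$.

The law of $Z$ is a nuisance parameter. For a measure $Q$ on finite sets, called the *design*, define a measure $M_Q$ on pairs $(Z,X)$ by
$$M_QF=\int\sum_{x\in Z}F(Z,x)\,Q(dZ).$$
Let $P_{s,Q}$ be the probability law proportional to $e^{s(X)}M_Q$. It satisfies (2.1) for every $Q$.

We use two reference designs $Q_0$, with $m\ge1$.

- In the *fixed design*, $Q_0$ is the law of $m+1$ independent uniform points, divided by $m+1$.
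- In the *Poisson design*, $Q_0$ is the law of a Poisson process of rate $m$, divided by $m$.

Under $P_{s,Q_0}$ the case has density $p=e^s/\int e^s$. Independently of it, the controls are $m$ uniform points, or a Poisson process of rate $m$. We write $P_0=P_{0,Q_0}=M_{Q_0}$, with expectation $E_0$.

## 2.2. A Review of the Local Partial Likelihood.

Let $W_t=(t-h/2,t+h/2)$. The local slope $\tilde\beta(t)$ maximizes
$$\sum_{i:\,X_i\in W_t}\Big\{\beta X_i-\log\sum_{z\in Z_i\cap W_t}e^{\beta z}\Big\}\tag{2.2}$$
over $|\beta|\le1/h$, and the estimate is $\tilde\Delta=\int_a^b\tilde\beta(t)\,dt$. The restriction on $\beta$ deals with windows that have no finite maximizer. Tibshirani used nearest neighbor windows and the trapezoidal rule. We use fixed-width windows, as do Fan, Gijbels and King, and the exact integral.

The *local record* of a set is
$$D=\big(X,\;Z\cap(X-h,X+h)\big).$$
A *local estimate* is any function of $D_1,\dots,D_n$; it may depend on $n$, $m$ and $h$. The estimate $\tilde\Delta$ is local. So is anything else computed from partial likelihoods on windows of width at most $h$.

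## 2.3. Links, Clusters and Nearby Designs.

A *link* of $Z$ is an interval $\ell=(z,z')$ between consecutive members whose length $|\ell|$ is less than $h$. The links join the members of $Z$ into *clusters*. We write $C$ for the cluster of the case, so that $D$ is a function of $(C,X)$.

If the design were known, the cases alone would determine $s$ and matching would be pointless. A lower bound must therefore allow the design to vary. Let $Q_c(A)$ be the $Q_0$-integral of the number of clusters of $Z$ belonging to $A$. Fix $B>0$. For $\varepsilon\le1$, let $\mathcal P(\varepsilon)$ consist of the laws $P_{s,Q}$ with
$$|s|,\ |s'|,\ |s''|\le B,\qquad Q=Q_0+q\,Q_c,\qquad 0\le q\le\varepsilon, \tag{2.3}$$
where $q$ is a function on clusters. Thus a fraction $O(\varepsilon)$ of the sets are additional ones, each consisting of a single cluster. Model (2.1) holds exactly for all sets.

Summing over the members of $Z$ one cluster at a time gives
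$$M_Q\,F(C,X)=E_0\big[\{1+q(C)\}F(C,X)\big].\tag{2.4}$$
In particular, $D$ has density $p(X)\{1+O(\varepsilon)\}$ with respect to its law under $P_0$.

## 2.4. Notation and Assumptions.

The quantities $m$, $h$ and $\varepsilon$ may depend on $n$. Put
$$\lambda=mh,\qquad\lambda_*=\min(\lambda,1),\qquad R_k=\sum_{j\ge k}\frac{\lambda^j}{j!},\qquad v=\frac{Lm^2}{nR_3}.$$
Then
$$v\le\frac{6L}{nmh^3},\qquad nv\asymp\frac1{\lambda h^2}\ \ (\lambda\le1),\qquad nv\asymp m^2e^{-\lambda}\ \ (\lambda\ge1).\tag{2.5}$$
We will refer to the following assumptions.

**(A1)** $h\to0$ and $nh^3\to\infty$.

**(A2)** In the Poisson design, $e^\lambda/n\to0$. In the fixed design, $\lambda\le(1-\eta)\log(1/h)$ for some fixed $\eta>0$.

**(A3)** $\varepsilon\to0$, and $\sqrt v+\sqrt{e^\lambda/n}=o(\varepsilon)$.

Assumption (A1) is in force throughout, and gives $v\to0$. Together with (A2) it gives $e^\lambda/n\to0$ in both designs.

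# Chapter 3. A Lower Bound For Local Estimates

## 3.1. The Result.

**Theorem 1.** *Under (A1)–(A3), every sequence of local estimates $T_n$ satisfies, for every $c>0$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P(\varepsilon)}P\big(|T_n-\Delta|>c\sqrt v\big)\ \ge\ 2\{1-\Phi(c)\}.\tag{3.1}$$
*This remains true if the supremum is restricted to $\sup|s|\le\varepsilon$.*

The idea is to tilt $s$, and at the same time to reweight each cluster according to its two endpoints. The weights are chosen to cancel the effect of the tilt on the distribution of the cases.

## 3.2. A Review of the Asymptotic Minimax Theorem.

Suppose that, for each real $\tau$ and all large $n$, a single observation has density
$$1+\tau n^{-1/2}\xi_n+r_{n,\tau}\tag{3.2}$$
with respect to its law at $\tau=0$, where
$$E_0\xi_n=0,\qquad E_0\xi_n^2\to I>0,\qquad\sup|\xi_n|=o(\sqrt n),\qquad nE_0r_{n,\tau}^2\to0.\tag{3.3}$$
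By Taylor expansion, the log likelihood ratio of $n$ observations is $\tau n^{-1/2}\sum_i\xi_{n,i}-\tau^2I/2+o_P(1)$. The normalized sum tends to $N(0,I)$. The theorem of Hájek (1972) (see van der Vaart and Wellner (1996), Theorem 3.11.5) then gives, for any estimates $\hat\tau$,
$$\sup_{A\text{ finite}}\ \liminf_n\ \max_{\tau\in A}P_\tau(|\hat\tau-\tau|>c)\ge2\{1-\Phi(c\sqrt I)\}.$$

Let $g$ be a smooth function equal to 0 on $(-\infty,a]$ and to 1 on $[b,\infty)$. We take
$$s=\tau\sqrt v\,g,\qquad\text{so that}\quad\Delta=\tau\sqrt v .$$
We will construct designs satisfying (2.3) for which (3.2) and (3.3) hold with $I=L\int g'^2$. Since $I$ can be made arbitrarily close to 1, this proves the theorem.

By passing to subsequences, it suffices to treat three cases: the Poisson design, the fixed design with $\lambda\to0$, and the fixed design with $\lambda$ bounded away from zero. Constants in this chapter may depend on $\tau$ and $g$.

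## 3.3. The Poisson Design.

Put $u=e^{-s/2}$, and define
$$w_\pm(x)=u(x)-e^\lambda\int_0^hme^{-my}\{u(x\pm y)-u(x)\}\,dy,\qquad F(C)=w_-(\min C)\,w_+(\max C).\tag{3.4}$$
Reweighting by $F$ amounts to a Doob transform of the walk that runs through a cluster.

Let $\delta=\sqrt v\,R_1/m$. By (2.5), $\delta=O(h\sqrt v+\sqrt{e^\lambda/n})$. Since $e^\lambda\int_0^hy\,me^{-my}dy=R_2/m\le R_1/m$, we have $w_\pm=1+O(\sqrt v+\delta)$ uniformly. By (A3), the function $q=F/\inf F-1$ satisfies (2.3) for large $n$. By (2.4), the density of $D$ is proportional to
$$e^{s(X)}E_0[F(C)\mid D].\tag{3.5}$$

We now compute (3.5) exactly. The two endpoints of $C$ are independent given $D$, so consider the right one. We may extend the Poisson process beyond 1, because $w_+$ is constant on $[b,\infty)$. Definition (3.4) is equivalent to
$$u(x)=e^{-\lambda}w_+(x)+\int_0^hme^{-my}u(x+y)\,dy.\tag{3.6}$$
Starting from a member at $x$, the cluster proceeds by independent exponential spacings and ends at the first spacing of length $h$ or more. Iterating (3.6) shows that the expected value of $w_+$ at the endpoint is $u(x)$.

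Let $X=x$, and let $x+\rho$ be the last member of $Z$ in $[x,x+h)$. Given $D$, the next member is at $x+h+y$ with $y$ exponential, and it belongs to $C$ exactly when $y<\rho$. Hence
$$\begin{aligned}
E_0[w_+(\max C)\mid D]&=e^{-m\rho}w_+(x+\rho)+\int_0^\rho me^{-my}u(x+h+y)\,dy\\
&=e^{m(h-\rho)}\Big\{u(x+\rho)-\int_0^{h-\rho}me^{-my}u(x+\rho+y)\,dy\Big\}\\
&=u(x+h)-\int_\rho^he^{m(h-t)}u'(x+t)\,dt .
\end{aligned}\tag{3.7}$$
The second line uses (3.6) at $x+\rho$, and the third is an integration by parts. For $x\ge b$ both sides are simply $u(x)$.

Define $\chi_+(t)=e^{m(h-t)}1\{\rho<t\}-1$ for $0<t<h$. Define $\chi_-$ in the same way from the left side of the case. Since $u'=-s'u/2$, expression (3.5) equals
$$(1+A_+)(1+A_-),\qquad A_\pm=\pm\int_0^h\chi_\pm(t)\,\frac{s'(X\pm t)\,u(X\pm t)}{2u(X)}\,dt.\tag{3.8}$$
Both $A_+$ and $A_-$ vanish unless $X\in[a-h,b+h]$.

For such $X$ we have $P_0(\rho<t\mid X)=e^{-m(h-t)}$. Given $X$, therefore, $\chi_+$ and $\chi_-$ are independent, with mean zero and covariance function
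$$e^{m(h-\max(t,t'))}-1 .$$
This function is nonnegative, and its double integral is
$$2\int_0^ht\{e^{m(h-t)}-1\}\,dt=2R_3/m^2 .$$
For any bounded $f$ it follows that
$$E_0\Big[\Big(\int_0^h\chi_\pm f\Big)^2\,\Big|\,X\Big]\le\frac{2R_3}{m^2}\sup f^2=\frac{2L}{nv}\sup f^2,\tag{3.9}$$
with equality for constant $f$.

Now set
$$\xi_n=\tfrac12\sqrt{nv}\;g'(X)\int_0^h(\chi_+-\chi_-)\,dt .$$
This has mean zero and second moment exactly $L\int g'^2$. Since $\int|\chi_\pm|\le R_1/m$, it is bounded by $O(\delta\sqrt n)=o(\sqrt n)$.

The fraction in (3.8) is $s'(X)/2+O(h\sqrt v)$. By (3.9), the difference $A_++A_--\tau n^{-1/2}\xi_n$ has second moment $O(h^2/n)$. By (3.9) and conditional independence, $A_+A_-$ has second moment $O(n^{-2})$. Finally, the product in (3.8) has mean one, so it is the density itself. This establishes (3.2) and (3.3).

## 3.4. The Fixed Design with Few Controls.

Suppose that $\lambda\to0$. Here we let the estimate see all of $(C,X)$. Take $F(C)=u(\min C)\,u(\max C)$ and $q=F/\inf F-1$, which is $O(\sqrt v)$. By (2.4), the density of $(C,X)$ is proportional to $e^G$, where
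$$G=s(X)-\tfrac12\{s(\min C)+s(\max C)\}.$$

If $C$ has more than $k$ members, then $k$ controls form a chain with the case, and the case occupies one of $k+1$ positions in it. Hence $P_0(|C|>k)\le(k+1)\lambda^k$. Since $G=O(\sqrt v\,h\,(|C|-1))$, clusters of three or more members contribute $O(vh^2\lambda^2)$ to $E_0G^2$.

For clusters of two, $G$ vanishes near the ends of $[0,1]$. Elsewhere the offset $y$ of the control from the case has density $m\{1+O(\lambda)\}$ on $(-h,h)$, and $G=-s'(X)y/2+O(\sqrt v\,h^2)$. Thus
$$nE_0G^2=\{1+o(1)\}\,\frac{nmh^3}{6}\int s'^2\ \to\ \tau^2L\int g'^2 .$$
Moreover $G$ is linear in $\tau$, $\sup|G|\to0$, and
$$|E_0G|\le\{P_0(|C|>1)\,E_0G^2\}^{1/2}=o(n^{-1/2}).$$
So (3.2) and (3.3) hold with $\tau n^{-1/2}\xi_n=G-E_0G$.

## 3.5. The Fixed Design with Many Controls.

Suppose that $\lambda$ is bounded away from zero, so that $m\to\infty$. We use the weights (3.4) and compare with the Poisson design.

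Restrict the $m$ controls to an interval of length $\alpha\to0$. At a configuration of $k$ points, their density with respect to the Poisson process is
$$\Pr\{\mathrm{Poisson}(m-m\alpha)=m-k\}\big/\Pr\{\mathrm{Poisson}(m)=m\}.\tag{3.10}$$
By Stirling's formula this ratio is bounded, and it tends to 1 uniformly for $|k-m\alpha|\le m^{1/3}$.

Given a record $D$ with $k$ controls, the other $m-k$ controls are uniform outside $(X-h,X+h)$. In the Poisson design their number would instead be Poisson. Realize both collections as initial segments of one independent uniform sequence, and let $C$ and $C'$ be the resulting clusters. We need three facts.

- Given $D$, the expected absolute difference in the number of points is at most $\sqrt m+k+2\lambda$. The endpoints of $C$ and $C'$ differ only if an extra point falls within $h$ of an endpoint of the smaller cluster. The conditional probability of this event therefore has $L^2$ norm $O(h\sqrt m)$.
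- Let $j=\lceil10e^\lambda\log(1/h)\rceil$. By (A2), $jh\to0$. A cluster that reaches farther than $jh$ from $X$ has a control in each of $j$ given disjoint intervals of length $h$. By (3.10), this has probability $O((1-e^{-\lambda})^j)=O(h^{10})$ for both $C$ and $C'$.
- By (A2), $R_1/m\to0$. Differentiating (3.4) then gives $w_\pm'=O(\sqrt v)$.

It follows that $E_0[F(C)\mid D]-E[F(C')\mid D]$ has $L^2$ norm $O\{\sqrt v\,(jh^2\sqrt m+h^5)\}$. After multiplication by $\sqrt n$, this is
$$O\big\{\lambda^{3/2}(he^\lambda)^{1/2}\log(1/h)+\lambda h^4\big\},$$
which tends to zero by (A2). Hence (3.5) equals (3.8), up to an error $o(n^{-1/2})$ in $L^2$.

The remainder bounds of Section 3.3 carry over because (3.10) is bounded. Reflection about $X$ shows that $E_0\xi_n=0$. Also $\xi_n^2=O(e^\lambda)=O(1/h)$, while the event $|k-2\lambda|>m^{1/3}$ has probability smaller than any power of $h$. So (3.10) gives $E_0\xi_n^2\to L\int g'^2$.

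The normalizing constant of (3.5) is therefore $1+o(n^{-1/2})$, and (3.2) and (3.3) hold once more. This proves Theorem 1. ∎

# Chapter 4. Estimates That Approach the Bound

## 4.1. The Link Estimate.

Let $K_h(y)=h^{-1}(1-|y|/h)_+$. Let $\gamma$ be one of the two weight functions $\gamma(y)=1$ and $\gamma(y)=y/h$. For a link $\ell$, put
$$k_t(\ell)=\frac{\gamma(|\ell|)}{|\ell|}\int_\ell K_h(y-t)\,dy .$$
Let $\ell_-$ and $\ell_+$ be the links immediately to the left and right of the case, and set
$$\psi_t=k_t(\ell_-)-k_t(\ell_+).$$
A missing link contributes zero. The *link estimate* is
$$\hat\Delta=\int_a^b\hat\beta(t)\,dt,\qquad\hat\beta(t)=\frac{\sum_i\psi_t(D_i)}{\sum_i(X_i-t)\,\psi_t(D_i)} .\tag{4.1}$$
The ratio is truncated to $[-1/h,1/h]$, and is taken to be zero if its denominator vanishes.

Comparing the case with one control at a time is in the Mantel–Haenszel tradition (see Liang (1987)). The particular feature of (4.1) is that only adjacent controls are used. With $\gamma=1$, the two terms of $\psi_t$ cancel on integration over $t$, unless the case is at an end of its cluster.

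**Theorem 2.** *Assume (A1) and $\varepsilon\to0$, in either design. Consider the two cases*

*(i) $\gamma=1$, with $\theta=2R_1R_3/R_2^2$;*

*(ii) $\gamma(y)=y/h$ and $\lambda\to0$, with $\theta=1$.*

*In both cases $\theta\le2$, and along every sequence of laws in $\mathcal P(\varepsilon)$,*
$$\hat\Delta-\Delta=\Big(\frac{\theta v}{L}\int_a^b\frac{dx}{p(x)}\Big)^{1/2}\zeta_n+O_P\big(h^2+\varepsilon h+(nh)^{-1/2}\big),\tag{4.2}$$
*where $\zeta_n=O_P(1)$. If (A2) holds, $\zeta_n$ tends in law to $N(0,1)$.*

To see that $\theta\le2$ in case (i), note that $R_1R_3-R_2^2=\lambda R_3-\lambda^2R_2/2$, and that $R_3\le\lambda R_2/3$ term by term. Also $\theta$ is bounded away from zero, since its limits at $\lambda=0$ and $\lambda=\infty$ are $4/3$ and 2. We prove (4.2) in the next three sections.

## 4.2. The Bias.

Write $P_{s,Q}=r(X)M_Q$. Then $r$ is a constant multiple of $e^s$, and $r=p\{1+O(\varepsilon)\}$.

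Let $\nu(A)$ be the $Q$-integral of the number of links belonging to $A$. By (2.4), $\nu_0\le\nu\le(1+\varepsilon)\nu_0$, where $\nu_0$ has density $f(z'-z)$. Here $f(y)=me^{-my}$ in the Poisson design, and $f(y)=m(1-y)^{m-1}$ in the fixed design.

Each link is the left link of one member and the right link of another. So for smooth $F$,
$$E\,F(X)\psi_t=\int k_t(\ell)\{(Fr)(z')-(Fr)(z)\}\,\nu(d\ell)=\int(Fr)'(y)\,\omega_t(y)\,dy,\tag{4.3}$$
where $\omega_t(y)=\int k_t(\ell)1\{y\in\ell\}\,\nu(d\ell)$.

The density of $\nu_0$ is invariant under translation and reflection. Thus for $t\in[a,b]$,
$$\omega_t(y)=H_0\,\kappa(y-t)\{1+O(\varepsilon)\},\qquad H_0=\int_0^hy\,\gamma(y)f(y)\,dy,$$
where $\kappa$ is a symmetric probability density on $(-2h,2h)$. We have $H_0\asymp\lambda h$ for $\lambda\le1$, and $H_0\asymp h/\lambda$ for $\lambda>1$. The latter range occurs only in case (i).

Put $\Omega(t)=\int\omega_t$. Taking $F(x)=x-t$ and $F=1$ in (4.3) gives
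$$\begin{aligned}H(t):=E(X-t)\psi_t&=\Omega(t)\{r(t)+O(h^2+\varepsilon h)\},\\ E\psi_t&=\Omega(t)\{(\kappa*r')(t)+O(\varepsilon h)\}.\end{aligned}\tag{4.4}$$
So $\beta^*(t)=E\psi_t/H(t)$ is bounded, and it equals $(\kappa*r)'(t)/r(t)+O(h^2+\varepsilon h)$.

Since $\kappa*r-r=O(h^2)$, an integration by parts gives $\int_a^b(\kappa*r-r)'/r=O(h^2)$. As $r'/r=s'$, we obtain
$$\int_a^b\beta^*(t)\,dt=\Delta+O(h^2+\varepsilon h).\tag{4.5}$$

## 4.3. A Linear Approximation.

Let $\Gamma=0$ if the case has no link, and $\Gamma=1$ if it has one. If it has two, let $\Gamma=(|\ell_-|+|\ell_+|)/h$ in case (i) and $\Gamma=1$ in case (ii). The kernel $K_h$ lies in $[0,1/h]$ and has Lipschitz constant $h^{-2}$, so
$$|\psi_t|\le h^{-1}\Gamma\,1\{|X-t|<2h\}.$$

For $X$ within $2h$ of $[a,b]$, $E[\Gamma^2\mid X]$ is $O(\lambda)$ when $\lambda\le1$. When $\lambda>1$ it is $O(e^{-\lambda}+\lambda^{-2})=O(\lambda^{-2})$. In both ranges,
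$$E[\Gamma^2\mid X]/H_0^2=O\{1/(h^2\lambda_*)\}.\tag{4.6}$$

Let $U_t=\{1-\beta^*(t)(X-t)\}\psi_t$, which has mean zero. With bars denoting sample averages, put
$$e_1=h\,\overline{U_t}/H(t),\qquad e_2=\overline{(X-t)\psi_t}/H(t)-1 .$$
By (4.6), $E(e_1^2+e_2^2)=O\{1/(nh\lambda_*)\}$.

If $|e_1|$ and $|e_2|$ are at most $1/4$, there is no truncation and $h(\hat\beta-\beta^*)=e_1/(1+e_2)$. Otherwise $|h(\hat\beta-\beta^*)-e_1|\le2+|e_1|$. In either event,
$$h\{\hat\beta(t)-\beta^*(t)\}=e_1+O(e_1^2+e_2^2).\tag{4.7}$$
Integrating over $t$, we find
$$\hat\Delta-\int_a^b\beta^*=\bar\phi+O_P\Big(\frac1{nh^2\lambda_*}\Big),\qquad\phi=\int_a^b\frac{U_t}{H(t)}\,dt.\tag{4.8}$$
By (A1) and (2.5), the remainder is $o_P(\sqrt v)$ when $\lambda\le1$, and $o_P((nh)^{-1/2})$ when $\lambda>1$.

## 4.4. The Variance.

For the cancellation to work, $H$ must vary slowly. We claim that for $t,t'\in[a,b]$ with $|t-t'|\le2h$,
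$$H(t')/H(t)=1+O(h+\varepsilon'),\qquad\varepsilon'=\begin{cases}\varepsilon,&\lambda\le1,\\ \varepsilon\lambda e^{-\lambda},&\lambda>1.\end{cases}\tag{4.9}$$
For $\lambda\le1$ this is immediate from (4.4).

For $\lambda>1$ we have $\gamma=1$, so $\Omega=K_h*Y$, where $Y(y)=\nu\{z\le y<z'\}$. The increment $Y(y')-Y(y)$ is the measure of the links that start in $(y,y']$, less the measure of those that end there. It therefore equals
$$M_Q\{X\in(y,y'],\ \text{no left link}\}-M_Q\{X\in(y,y'],\ \text{no right link}\}.$$
Under $Q_0$ these two terms are equal, and each is at most $e^{-\lambda}(y'-y)$. By (2.4), $|Y(y')-Y(y)|\le\varepsilon e^{-\lambda}(y'-y)$. Since $\Omega\asymp1/m$, (4.9) follows.

Write $\gamma_\pm=\gamma(|\ell_\pm|)$, with value zero for a missing link. Then $\int\psi_t\,dt=\gamma_--\gamma_+$. Split $\phi$ as $\phi_0+\phi_1$, where
$$\phi_0=1\{a+2h<X<b-2h\}\,\frac{\gamma_--\gamma_+}{H(X)} .$$
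On the indicated interval, (4.9) gives $\phi_1=O\{(h+\varepsilon')\Gamma/H_0\}$. Within $2h$ of $a$ or $b$ we have $\phi_1=O(\Gamma/H_0)$, and elsewhere $\phi_1=0$. By (4.6) and (2.5),
$$E\phi_1^2=O\Big(\frac{h+\varepsilon'^2}{h^2\lambda_*}\Big)=O(1/h)+o(nv).\tag{4.10}$$

It remains to treat $\phi_0$. By symmetry, $E_0[\phi_0\mid X]=0$. The density of $D$ is $p(X)\{1+O(\varepsilon)\}$, and $H(X)\sim p(X)H_0$. Hence
$$\operatorname{Var}\phi_0\sim\frac{S}{H_0^2}\int_a^b\frac{dx}{p(x)},\qquad S=E_0[(\gamma_--\gamma_+)^2\mid X=a].$$
We evaluate $S/H_0^2$ in each case.

- In case (i) with the Poisson design, $S=2e^{-2\lambda}R_1$ and $H_0=e^{-\lambda}R_2/m$. So $S/H_0^2=\theta nv/L$.
- In case (i) with the fixed design, $S=2\{(1-h)^m-(1-2h)^m\}$, and $S/H_0^2=O(nv)$ always. Under (A2) we have $\lambda h\to0$, so $S$ and $H_0$ are asymptotic to their Poisson values.
- In case (ii), $S\sim2\lambda/3$ and $H_0\sim\lambda h/3$. So $S/H_0^2\sim6/(mh^3)\sim nv/L$.

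Under (A2), the ratio $\sup\phi_0^2/(n\operatorname{Var}\phi_0)$ is $O\{1/(n\lambda)+e^\lambda/n\}$, which tends to zero. Lindeberg's theorem therefore applies to $\phi_0$.

Since $E\phi=0$, the average $\bar\phi$ is the sum of the centered averages of $\phi_0$ and $\phi_1$. Combining (4.5), (4.8) and (4.10) proves Theorem 2. ∎

## 4.5. Some Remarks.

- Assume (A1)–(A3), and suppose that the last term of (4.2) is $o_P(\sqrt v)$. Over the laws with $\sup|s|\le\varepsilon$, the two theorems then place the minimax variance between $v$ and $2v$.
- If $\lambda\to0$ and $nmh^7\to0$, these conditions hold for a suitable $\varepsilon$, and case (ii) applies. The bound (3.1) is then attained exactly.

# Chapter 5. Application to the Local Partial Likelihood

## 5.1. The Result.

**Theorem 3.** *Let $s$ be a fixed function with three continuous derivatives, and let $Q=Q_0$ be either reference design. Under (A1), for any $m\ge1$,*
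$$\tilde\Delta-\Delta=h^2\Big\{\frac{s''(b)-s''(a)}{40}+c_n\big(s'(b)^2-s'(a)^2\big)\Big\}+\sigma_n\zeta_n+o_P(h^2),\tag{5.1}$$
*where $c_n$ is bounded, $\zeta_n$ tends in law to $N(0,1)$, and*
$$\sigma_n^2\asymp\frac1{nh}+\frac1{nmh^3}.\tag{5.2}$$
*More precisely,*
$$\sigma_n^2\sim\begin{cases}\dfrac{48}{5nmh^3}\displaystyle\int_a^b\frac{dx}{p(x)},&\lambda\to0,\\[3mm] \dfrac{12}{5nmh^3}\displaystyle\int_a^b\frac{dx}{p(x)}+\frac6{5nh}\Big\{\frac1{p(a)}+\frac1{p(b)}\Big\},&\lambda\to\infty.\end{cases}\tag{5.3}$$

To set up the proof, give the members of $Z\cap W_t$ weights proportional to $e^{\beta z}$. Let $\mu_t(\beta)$ and $V_t(\beta)$ be their mean and variance. In this chapter we put
$$U_t=1\{X\in W_t\}\{X-\mu_t(s'(t))\},\qquad J(t)=E\,1\{X\in W_t\}V_t(s'(t)),\qquad\phi=\int_a^b\frac{U_t}{J(t)}\,dt .$$

Let $N=N_t$ be the number of controls in $W_t$. Under $P_0$, given $N$ and the event $X\in W_t$, the $N+1$ members in the window are independent and uniform. Therefore
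$$J(t)=p(t)J_0\{1+O(h)\},\qquad J_0=\frac{h^3}{12}\,E\frac N{N+1}\asymp h^3\lambda_* .\tag{5.4}$$

## 5.2. The Bias.

Write $y=z-t$ and $\beta=s'(t)$. Put $T(y)=s(t+y)-s(t)-\beta y$ and $\mu=\mu_t(\beta)-t$. Let Ave denote the unweighted average over the members in the window.

We have $\operatorname{Ave}\,e^{\beta y}(y-\mu)=0$. Averaging over which member is the case therefore gives
$$EU_t=h\,p(t)\,E_0\big[\operatorname{Ave}\,e^{\beta y}(y-\mu)(e^{T(y)}-1)\ \big|\ X\in W_t\big].$$
The average vanishes if $N=0$. Otherwise $\mu=\bar y+\beta V_t(0)+O(h^3)$, and the quantity being averaged is
$$\tfrac12s''(t)(y-\bar y)y^2+\tfrac16s'''(t)(y-\bar y)y^3+\tfrac12s'(t)s''(t)\{(y-\bar y)y^3-V_t(0)y^2\}+o(h^4),$$
uniformly.

The first term has expectation zero, by reflection. The expectation of $\operatorname{Ave}\,(y-\bar y)y^3$ is $(h^4/80)\,E\{N/(N+1)\}$. Dividing by (5.4), we obtain
$$EU_t/J(t)=h^2\{s'''(t)/40+2c_n\,s'(t)s''(t)\}+o(h^2),\tag{5.5}$$
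where $c_n$ is bounded and does not depend on $t$. Integration shows that $E\phi$ is the first term of (5.1), up to $o(h^2)$.

## 5.3. A Linear Approximation.

Let $\hat J(\beta)$ be the sample average of $1\{X\in W_t\}V_t(\beta)$. Put
$$e_1=h\,\overline{U_t}/J(t),\qquad e_2=\hat J(s'(t))/J(t)-1 .$$
A set contributes to the window with probability $O(h\lambda_*)$, and $|U_t|\le h$ and $V_t\le h^2$. With (5.4) and (5.5), this gives
$$E(e_1^2+e_2^2)=O\{h^6+1/(nh\lambda_*)\}.$$

On an interval of length $h$, a third central moment is at most $h$ times the variance in absolute value. Thus $|\hat J'|\le h\hat J$. At $\beta=s'(t)+w/h$ with $|w|\le1/2$, the derivative of (2.2), multiplied by $h/(nJ(t))$, is therefore
$$e_1-(1+e_2)\{w+O(w^2)\}.$$

The function (2.2) is concave. If $|e_1|$ and $|e_2|$ are below a small absolute constant, its maximizer has $w=e_1+O(e_1^2+e_2^2)$. Otherwise the same relation holds because $|w|\le2$, just as in (4.7). Hence
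$$\tilde\Delta-\Delta=\bar\phi+O_P\{h^5+1/(nh^2\lambda_*)\}.\tag{5.6}$$
Once (5.2) is established, (A1) shows that this remainder is $o_P(h^2+\sigma_n)$.

## 5.4. The Variance.

Define $\sigma_n^2=\operatorname{Var}\phi/n$, and put
$$\Psi=\int_a^b1\{X\in W_t\}\{X-\mu_t(0)\}\,dt .$$
The difference $\phi-\Psi/(p(X)J_0)$ is $O(h^3/J_0)$, and it vanishes unless $D$ contains a control. Its second moment is $O(1/\lambda_*)$, which is negligible beside $1/h+1/(mh^3)$. So is $(E\phi)^2$. It therefore suffices to find the second moment of $\Psi/(p(X)J_0)$.

Call $X$ *interior* if $a+h/2<X<b-h/2$. By passing to subsequences, we need consider only three cases.

*The case $\lambda\to0$.* Suppose that $X$ is interior and $D$ has one control, at $X+y$. The two points share a window for a range of $t$ of length $h-|y|$, so $\Psi=-y(h-|y|)/2$. Now
$$m\int_{-h}^h\frac{y^2(h-|y|)^2}{4}\,dy=\frac{mh^5}{60}.\tag{5.7}$$
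Since $|\Psi|\le h^2$, records with several controls and non-interior values of $X$ contribute $O(\lambda^2h^4+\lambda h^5)$, which is of smaller order. As $J_0\sim mh^4/24$, the first line of (5.3) follows.

*The case $\lambda\asymp1$.* Records with exactly one control have probability bounded away from zero. The same formula for $\Psi$, together with $|\Psi|\le h^2$, gives $E\Psi^2\asymp h^4$. Hence $n\sigma_n^2\asymp h^{-2}$, in agreement with (5.2).

*The case $\lambda\to\infty$.* Let $S_t$ be the sum of $z-t$ over the controls in $W_t$. For $X\in W_t$,
$$X-\mu_t(0)=(X-t)-\frac{X-t+S_t}{N+1}.$$
In both designs,
$$E[S_t^2\mid N]=\frac{Nh^2}{12},\qquad E\frac1{N+1}\le\frac1\lambda,\qquad E\frac1{(N+1)^2}\le\frac2{\lambda^2}.$$
The middle inequality also gives $E\{(\lambda-N-1)^2/(N+1)\}\le1$. It follows that, conditionally on $X$,
$$X-\mu_t(0)=(X-t)-S_t/\lambda+O_{L^2}(h/\lambda).$$

For interior $X$, the first term integrates to zero. The integral of $S_t$ is the sum of $y(h-|y|)_+/2$ over the offsets $y$ of the controls from $X$. By (5.7), $E[\Psi^2\mid X]\sim mh^5/(60\lambda^2)$.

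For $X$ at distance $x<h/2$ from $a$ or $b$, we have instead
$$\Psi=\pm\tfrac12(h^2/4-x^2)+O_{L^2}(h^2/\sqrt\lambda).$$
The square of the leading term integrates to $h^5/120$ at each end. As $J_0\sim h^3/12$, the second line of (5.3) follows. This completes the proof of (5.2).

Finally, $\sup|\phi|=O\{1/(h\lambda_*)\}=o(n\sigma_n)$, so Lindeberg's theorem applies to $\bar\phi$. With (5.5) and (5.6), this proves Theorem 3. ∎

# Chapter 6. The Number of Controls

## 6.1. How many controls does the local partial likelihood need?

**Corollary 1.** *In the setting of Theorem 3, let $s'(a)=s'(b)$ and $s''(a)\ne s''(b)$. Over all widths satisfying (A1), the smallest order of $\tilde\Delta-\Delta$ in probability is*
$$n^{-2/5}+(nm)^{-2/7}.$$
*This is $n^{-2/7}$ for fixed $m$. It is $n^{-2/5}$ if and only if $m$ is at least of order $n^{2/5}$.*

*Proof.* By (5.1) and (5.2), the error has exact order $h^2+(nh)^{-1/2}+(nmh^3)^{-1/2}$. This order is smallest at $h=\max\{n^{-1/5},(nm)^{-1/7}\}$. ∎

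## 6.2. A Fixed Number of Controls.

We say that an estimate *attains the usual rate* on a class if its error is $O_P(n^{-2/5})$ along every sequence of laws in the class. The next result shows that the loss in Theorem 1 is caused by the windows, since an unrestricted estimate avoids it on the same class.

**Corollary 2.** *Consider the fixed design, with $m$ and $\varepsilon>0$ fixed, and assume (A1). A local estimate can attain the usual rate on $\mathcal P(\varepsilon)$ only if $h$ is at least of order $n^{-1/15}$. There is an unrestricted estimate that attains it whatever $h$ is.*

*Proof.* Here $v\asymp1/(nh^3)$. The first claim follows from Theorem 1, applied to a subclass satisfying (A3).

For the second, fix an interval $A$ at positive distance from $a$ and $b$. For $c=a,b$, let $I_c$ be the interval of length $n^{-1/5}$ centered at $c$, and put
$$\Theta_c=\frac{\sum_i1\{X_i\in I_c\}\,\#(Z_i\cap A)}{\sum_i1\{X_i\in A\}\,\#(Z_i\cap I_c)} .$$
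Clusters have diameter at most $mh\to0$, so the additional sets in (2.3) eventually contribute nothing. Each sum has relative variance $O(n^{-4/5})$. The ratio of their means is
$$e^{s(c)}\{1+O(n^{-2/5})\}\,|A|\Big/\int_Ae^s .$$
Hence $\log(\Theta_b/\Theta_a)=\Delta+O_P(n^{-2/5})$. ∎

## 6.3. How many controls does the best local estimate need?

**Corollary 3.** *Let $h\asymp n^{-1/5}$, $m\to\infty$ and $\varepsilon=h$. In either design, the link estimate with $\gamma=1$ attains the usual rate on $\mathcal P(\varepsilon)$ if*
$$mh\ \ge\ \log(1/h)+2\log\log(1/h)-O(1).\tag{6.1}$$
*In the Poisson design, no local estimate attains it unless (6.1) holds. In the fixed design, none attains it unless $mh\ge\{1-o(1)\}\log(1/h)$.*

*Proof.* We have $v\asymp n^{-4/5}\lambda^2/(hR_3)$. The ratio $R_3/\lambda^2$ increases with $\lambda$. At $\lambda=\log(1/h)+2\log\log(1/h)-c$, it is asymptotic to $e^{-c}/h$. So (6.1) is equivalent to $v=O(n^{-4/5})$, and Theorem 2 gives the first claim.

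Now suppose that the relevant necessary condition fails. Then there is a subsequence along which $n^{4/5}v\to\infty$, $e^\lambda\le h^{-1}\log^2(1/h)$, and (A2) holds. Along it, $\sqrt{e^\lambda/n}=o(h)$. Also $\sqrt v=O(h/\sqrt m)=o(h)$ by (2.5). Thus (A3) holds, and Theorem 1 rules out the usual rate. ∎

# Chapter 7. Closing Remarks

For uniform controls and $s$ near zero, the room for improvement in Tibshirani's case-control smoother depends on the number of controls in a window. When $mh\to0$, no local estimate can reduce its variance by more than a factor of $8/5$, in the minimax sense of Theorem 1. When $mh$ is large, the accumulated variance can be reduced exponentially, and the two controls adjacent to the case are enough to do it.

Some questions remain. When $mh$ does not tend to zero, we have located the best variance only within a factor of two. We have proved the $\log\log$ term in (6.1) necessary only for Poisson numbers of controls. Our theorems concern fixed-width windows and designs close to the uniform one, so nearest neighbor windows and other exposure distributions need further work. Finally, the results are asymptotic. They describe shrinking windows, and do not assess the wide spans that are often used in small studies.
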